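# HQP: Private Quasi-Convex Optimization over Quantized Weights Reduces to the Real-Valued Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A privately trained model that is stored with $b$ bits per weight must lie on a grid. Rounding a private real-valued solution can destroy its quality when the objective is not Lipschitz, and the exponential mechanism on the grid has error $O(db/\epsilon)$ for $d$ weights. We show that, for quasi-convex objectives of sensitivity one under $(\epsilon,\delta)$-differential privacy, the grid constraint is nearly free. Our method, Hidden Quantization Projection (HQP), converts any general-purpose private real-valued solver with error $T$ into a private on-grid algorithm with error $4T+\tilde O(d/\epsilon)$ relative to the best grid point. The solver needs only $b+O(\log(d/\delta))$ bits of range, and the privacy parameters grow by constant factors. A converse reduction and an $\Omega(d/\epsilon)$ lower bound for $\delta\le\epsilon/32$ show that the conversion loses only logarithmic factors. The main tool is a randomized projection whose covariance depends on the private data and is never privatized. As a consequence, we obtain on-grid error $\tilde O(d\sqrt{\min\{b,d\}}/\epsilon)\cdot2^{O(\log^*b)}$. Our algorithms do not run in polynomial time.

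## 1 Introduction

Models deployed on small devices have quantized weights, and they are often trained on sensitive data. Feng and Venkitasubramaniam [1] formulate this task as differentially private (DP) integer optimization over a uniform $b$-bit grid. Their algorithm, RQP-SGD, follows each noisy gradient step with a randomized projection onto the grid. Its utility bound contains a quantization term that does not vanish as the dataset grows. Their work raises two basic questions. How much harder is private optimization when the answer must lie on the grid? And what can randomizing the projection achieve?

We study these questions for quasi-convex objectives. This class contains the convex losses of [1], as well as the depth functions used in private classification and robust aggregation. A sublevel set of such an objective can be long, thin and tilted. It may contain many grid points even though nearest-point rounding sends most of it outside. Successful rounding must follow the shape of the set. That shape is private, and one record can change it greatly.

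Our main observation is that the shape never has to be learned. After a simple preprocessing step, a private solver hides small translations along the sublevel set. Gaussian rounding with any covariance that fits within these translations is then hidden too.

**Main Contribution** All results concern objectives of sensitivity one and approximate DP.

- We reduce private quasi-convex optimization on the grid to the real-valued problem. Error $T$ becomes $4T+O(d\epsilon^{-1}\log(dT/(\epsilon\delta)))$ (Theorems 1 and 2). The solver is a black box, but it must be private for all pairs of admissible objectives that differ by at most one pointwise.
- We give a reduction in the other direction, and show that on-grid error $\Omega(d/\epsilon)$ is unavoidable at every bit width when $\delta\le\epsilon/32$ (Theorem 3). The optimal on-grid error is therefore the optimal real-valued error plus $d/\epsilon$. This holds up to logarithmic factors, $O(\log(d/\delta))$ bits, and constant factors in $\epsilon$ and $\delta$.
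- We deduce an on-grid error bound that grows as $\sqrt b$ up to $b=d$, and only as $2^{O(\log^*b)}$ afterwards (Theorem 4). We apply it to quantized linear classifiers, feasible integer programs and floating-point weights.

### 1.1 Related Work

The exponential mechanism [2] selects a grid point with error $O(db/\epsilon)$. We know of no published improvement for general quasi-convex objectives in general dimension when the output must lie on the grid. Neel et al. [10] optimize over discrete sets using a solver oracle, with error depending on a Lipschitz constant and on the grid spacing.

In one dimension, Beimel, Nissim and Stemmer [3] obtain error $2^{O(\log^*X)}$ on a domain of size $X$. Cohen et al. [4] show that $\tilde\Theta(2^{\log^*X})$ is optimal for general-purpose algorithms. Higher dimensions have been treated one coordinate at a time [5, 6], with recent developments in [7, 8, 9]. That method uses convexity of projections and slices, and its output need not lie on a prescribed grid. Indeed, minimizing over the remaining integer coordinates destroys quasi-convexity in the first.

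We use two ideas from elsewhere. The first is Lenstra's branching on flat directions [11]. We sample a leaf of the branching process in one step, using a data-dependent candidate set and a bonus for dimension. This is in the spirit of the structural exponential mechanism of Moran and Yan [12].

The second is Gaussian smoothing and convolution on lattices [13, 14, 15]. In cryptography these tools hide a secret basis by giving the output a public covariance. Covariance-aware private mean estimation [16] allows a secret covariance, but requires it to be nearly unchanged on adjacent datasets. Our covariance is neither public nor stable.

## 2 Preliminary

**Differential Privacy** Write $X\approx_{\epsilon,\delta}Y$ if $\Pr[X\in O]\le e^\epsilon\Pr[Y\in O]+\delta$ for every event $O$, and likewise with $X$ and $Y$ exchanged. An algorithm is $(\epsilon,\delta)$-DP if its outputs on adjacent inputs are related in this way. We use post-processing, group privacy, and basic and advanced composition [17].

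Throughout, $0<\epsilon\le1$ and $0<\delta\le1/100$. Chaining a constant number $j$ of relations $\approx_{\epsilon,O(\delta)}$ gives $\approx_{j\epsilon,O(\delta)}$. The notation $\tilde O$ hides factors polylogarithmic in $d$, $1/\epsilon$ and $1/\delta$.

**Quantized Optimization** After an affine change of variables, the uniform $b$-bit grid is
$$\mathcal Q=\{0,1,\dots,2^b-1\}^d .$$
A *score* is a function $f:\mathcal Q\to\mathbb R$. Two scores are *adjacent* if $\|f-f'\|_\infty\le1$. An algorithm that is private for adjacent scores is private for datasets whenever one record changes the score by at most one.

Let $P_t(f)=\operatorname{conv}\{z\in\mathcal Q:f(z)\le t\}$. The score is *quasi-convex* if $f\le t$ on $\mathcal Q\cap P_t(f)$ for every $t$. Restrictions of convex or quasi-convex functions on $\mathbb R^d$ have this property. The *error* of $z\in\mathcal Q$ is $f(z)-\min_{\mathcal Q}f$.

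**Real-Valued Optimization** We describe a real-valued objective by its sublevel sets. A *chain* is a sequence $K=(K_0\subseteq\dots\subseteq K_T)$ of compact convex sets in $\mathbb R^m$. Two chains are *adjacent* if $K_t\subseteq K'_{t+1}$ and $K'_t\subseteq K_{t+1}$ for all $t<T$. A chain is *$B$-admissible* if
$$\operatorname{vol}K_0\ge1,\qquad K_T\subseteq[-2^B,2^B]^m .$$

A *$(B,T,\epsilon,\delta)$-solver* takes a $B$-admissible chain in any dimension $1\le m\le d$. It is $(\epsilon,\delta)$-DP on such chains, and it returns a point of $K_T$ with probability at least $1-\delta$. The point may have arbitrary real coordinates. We assume that $T\ge1$ and that the output law depends measurably on translations of the input.

**Convex Bodies and Lattices** We use two classical facts [18].

- (John) A convex body in $\mathbb R^m$ contains an ellipsoid whose dilate by $m$ about its center contains the body. For a symmetric body, the ellipsoid is centered at the origin and $\sqrt m$ suffices.
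- (Minkowski) If $g$ is the centroid of a convex body $S\subset\mathbb R^m$, then $g+\frac1{m+1}(S-S)\subseteq S$.

For a full-rank lattice $\Lambda\subset\mathbb R^m$, let $\Lambda^*$ be its dual. Let $\varphi_C$ be the density of $\mathcal N(0,C)$. We call a positive definite matrix $C$ *smooth for $\Lambda$* if
$$\sum_{y\in\Lambda^*\setminus\{0\}}e^{-2\pi^2y^\top Cy}\le\delta .$$
In that case, Poisson summation gives
$$1-\delta\le\det\Lambda\sum_{z\in\Lambda}\varphi_C(z-x)\le1+\delta\qquad\text{for every }x\in\mathbb R^m. \tag{1}$$

## 3 Method

**Problem Setting** We are given a score $f$ and a $(B,T,\epsilon,\delta)$-solver $\mathcal A$, where
$$B=b+\lceil\log_2(3d^2/\delta)\rceil .$$
We fix the public parameters
$$\eta=\frac1{2(d+1)(T+1)},\qquad \kappa=2\sqrt{d+\ln(1/\delta)},\qquad W=\Big\lceil\frac{\kappa^2\sqrt d}{\eta}\Big\rceil,\qquad \theta=\frac{W+1}{\delta}.$$
The method has three parts: a randomized projection, a preprocessing step that makes the solver hide translations, and the selection of a subspace with enough room for rounding.

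**Randomized Projection** The following procedure is well defined by (1).

> **Algorithm 1: Randomized Projection $\mathrm{Proj}_C$**
>
> **Require:** a point $x\in\mathbb R^m$ with $m\le d$, a lattice $\Lambda$, and a matrix $C$ smooth for $\Lambda$.
>
> 1. Return each $z\in\Lambda$ with probability $\det\Lambda\cdot\varphi_C(z-x)/(1+\delta)$.
> 2. Return $\bot$ with the remaining probability.

Let $E_C=\{v:v^\top C^{-1}v\le\kappa^2\}$. Part (b) of the next lemma is the key step. It does not require $C$ and $C'$ to be close.

**Lemma 1.** *Let $C$ and $C'$ be smooth for $\Lambda$.*

*(a) For every $x$, we have $\mathrm{Proj}_C(x)\in x+E_C$ with probability at least $1-3\delta$. Moreover, $\operatorname{vol}E_C\ge\det\Lambda$.*

*(b) Suppose that $X\approx_{\epsilon,O(\delta)}X'$, and that $X+v\approx_{\epsilon,O(\delta)}X$ for every $v\in E_C\cup E_{C'}$. Then $\mathrm{Proj}_C(X)\approx_{3\epsilon,O(\delta)}\mathrm{Proj}_{C'}(X')$.*

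*Proof.* (a) By (1), the output is $\bot$ with probability at most $2\delta$. For $v\notin E_C$,
$$\varphi_C(v)\le2^{m/2}e^{-\kappa^2/4}\varphi_{2C}(v)\le\delta\,\varphi_{2C}(v). \tag{2}$$
The matrix $2C$ is also smooth. By (1) and (2), the lattice points outside $x+E_C$ have total probability at most $\delta$. In particular, every translate of $E_C$ meets $\Lambda$. Hence $\Lambda+E_C=\mathbb R^m$, which gives the volume bound.

(b) Let $G\sim\mathcal N(0,C)$ and $G'\sim\mathcal N(0,C')$ be independent of $X$. By (2), each lies in $E_C\cup E_{C'}$ with probability at least $1-\delta$. Averaging the hypothesis over $v$ gives $X+G\approx_{\epsilon,O(\delta)}X$ and $X+G'\approx_{\epsilon,O(\delta)}X$.

For fixed $x$ and $z\in\Lambda$, Gaussian convolution gives
$$\Pr[\mathrm{Proj}_C(x+G')=z]=\frac{\det\Lambda}{1+\delta}\,\varphi_{C+C'}(z-x)=\Pr[\mathrm{Proj}_{C'}(x+G)=z].$$
The two probabilities of $\bot$ therefore agree as well. By post-processing,
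$$\mathrm{Proj}_C(X)\approx\mathrm{Proj}_C(X+G')\overset{\text{law}}=\mathrm{Proj}_{C'}(X+G)\approx\mathrm{Proj}_{C'}(X)\approx\mathrm{Proj}_{C'}(X'),$$
where each $\approx$ has parameters $(\epsilon,O(\delta))$. ∎

**Making Translations Adjacent** To meet the hypothesis of Lemma 1(b), we shrink the sublevel sets so that a small translation looks like a change of one record. Let $S_0\subseteq\dots\subseteq S_{2T+1}$ be a chain of full-dimensional bodies in $\mathbb R^m$, and put $D_j=S_j-S_j$. Its *erosion* is the chain
$$K_t=\{x:\ x+(T+1-t)\,\eta D_{T+1-t}\subseteq S_{T+1+t}\},\qquad t=0,\dots,T. \tag{3}$$
These sets are compact, convex and increasing in $t$.

**Lemma 2.** *The erosion has the following properties.*

*(a) Adjacent chains have adjacent erosions.*

*(b) We have $K_t+\eta D_1\subseteq K_{t+1}$ for $t<T$. Hence $K+v$ is adjacent to $K$ for every $v\in\eta D_1$.*

*(c) We have $K_T+\eta D_1\subseteq S_{2T+1}$, and $K_0$ contains a translate of $\eta D_0$.*

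*Proof.* The sets $D_j$ are symmetric, convex and increasing.

(a) For $t<T$ we have $D'_{T-t}\subseteq D_{T+1-t}$ and $S_{T+1+t}\subseteq S'_{T+2+t}$. Thus $K_t\subseteq K'_{t+1}$. The other inclusion follows by exchanging the chains.

(b) For $t<T$ we have $\eta D_1+(T-t)\eta D_{T-t}\subseteq(T+1-t)\eta D_{T+1-t}$, which gives the inclusion. Applying it to $v$ and $-v$ gives adjacency.

(c) The first claim is (3) at $t=T$. For the centroid $g$ of $S_{T+1}$, Minkowski's fact gives $g+2(T+1)\eta D_{T+1}\subseteq S_{T+1}$. Hence $K_0\supseteq g+(T+1)\eta D_{T+1}\supseteq g+\eta D_0$. ∎

**Wide Subspaces** A smooth covariance fits inside a sublevel set only if that set is wide in every lattice direction. We now find a subspace in which this holds.

Let $\mathcal H$ be the finite family of affine hulls of nonempty subsets of $\mathcal Q$. For $H\in\mathcal H$ and $t\in\mathbb Z$, put
$$P_t^H(f)=\operatorname{conv}\{z\in\mathcal Q\cap H:f(z)\le t\}.$$
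We call $H$ *wide at level $t$* if $P_t^H(f)$ is nonempty and
$$\max_{x,y\in P_t^H(f)}\langle u,x-y\rangle>W$$
for every $u\in\mathbb Z^d$ such that $\langle u,\cdot\rangle$ is not constant on $H$. In particular, a single grid point of score at most $t$ is wide. We call $H$ *maximal at level $t$* if it is wide at that level and no strictly larger member of $\mathcal H$ is.

Wideness persists as $t$ increases. A subspace that is wide for $f$ at level $t$ is wide for every adjacent score at level $t+1$. Let $\tau_f(H)$ be the first level at which $H$ is wide. Whether $\tau_f(H)$ is finite depends only on $H$. When finite, it changes by at most one between adjacent scores.

**Lemma 3.** *For every $H'\in\mathcal H$ and every level $t$,*
$$\sum_{H\subseteq H',\ H\text{ maximal at level }t}(W+1)^{\dim H}\le(W+1)^{\dim H'} .$$

*Proof.* We use induction on $\dim H'$. If $P_t^{H'}(f)$ is empty, so is the sum. If $H'$ is wide, only $H'$ itself can appear. These cases cover dimension zero.

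Otherwise, some $u\in\mathbb Z^d$ is nonconstant on $H'$ and has width at most $W$ on $P_t^{H'}(f)$. It takes at most $W+1$ values $c$ on the grid points of that polytope. Every wide $H\subseteq H'$ has $P_t^H(f)\subseteq P_t^{H'}(f)$, so $\langle u,\cdot\rangle$ is constant on $H$ and equals one of these values. Thus $H$ lies in one of the subspaces
$$\operatorname{aff}\{z\in\mathcal Q\cap H':\langle u,z\rangle=c\}.$$
Each has dimension less than $\dim H'$. Applying the induction hypothesis to each proves the claim. ∎

We assign weights
$$w_f(H)=\begin{cases}\theta^{\dim H}e^{-\epsilon\tau_f(H)}&\text{if }\tau_f(H)<\infty\text{ and }H\text{ is maximal at level }\tau_f(H),\\0&\text{otherwise,}\end{cases}$$
and write $Z_f=\sum_Hw_f(H)$. Let $t^*=\lceil\min f\rceil$. A minimizer of $f$ lies in a subspace that is maximal at level $t^*$, and nothing is wide at a lower level. Hence
$$Z_f\ge e^{-\epsilon t^*}. \tag{4}$$

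### 3.1 HQP

> **Algorithm 2: HQP**
>
> **Require:** a score $f$ on $\mathcal Q$ and a $(B,T,\epsilon,\delta)$-solver $\mathcal A$.
>
> 1. Sample $H$ with probability $w_f(H)/Z_f$. If $H$ is a point, return it.
> 2. Identify $H$ with $\mathbb R^m$ by an isometry that depends only on $H$ and places the origin at a point of $\mathcal Q\cap H$. Let $\Lambda=\mathbb Z^d\cap H$.
> 3. Put $S_j=P^H_{\tau_f(H)+2j}(f)$ for $0\le j\le2T+1$. Let $K$ be the erosion (3).
> 4. Draw $U$ uniformly from $[-L,L]^m$, where $L=2^bd^2/\delta$. Put $X=\mathcal A(K+U)-U$.
> 5. Choose $C$ with $E_C\subseteq\eta D_0\subseteq\sqrt m\,E_C$, using John's theorem.
> 6. Return $\mathrm{Proj}_C(X)$ if it lies in $\mathcal Q$. Otherwise return a fixed grid point.

**Lemma 4.** *In Algorithm 2, the body $S_0$ is full-dimensional and $C$ is smooth for $\Lambda$. The chain $K+v+u$ is $B$-admissible for all $v\in\eta D_1$ and $u\in[-L,L]^m$.*

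*Proof.* The lattice $\Lambda$ is the intersection of $\mathbb Z^d$ with a rational subspace. It is therefore a direct summand of $\mathbb Z^d$, and every element of $\Lambda^*$ is the restriction of an integer functional. Wideness gives
$$\max_{v\in D_0}\langle y,v\rangle>W\qquad\text{for all }y\in\Lambda^*\setminus\{0\}.$$
A lower-dimensional lattice polytope has width zero along some nonzero dual vector, so $S_0$ is full-dimensional.

The support function of $E_C$ is $\kappa\sqrt{y^\top Cy}$. Hence every nonzero $y\in\Lambda^*$ satisfies
$$\sqrt{y^\top Cy}\ge\frac{\eta W}{\kappa\sqrt m}\ge\kappa .$$
By ball packing, for each integer $j\ge1$ the lattice $C^{1/2}\Lambda^*$ has at most $(2j+3)^m\le5^{jd}$ points of norm less than $(j+1)\kappa$. Therefore
$$\sum_{y\ne0}e^{-2\pi^2y^\top Cy}\le\sum_{j\ge1}\big(5^de^{-2\pi^2\kappa^2}\big)^j\le\delta .$$

The number $(\det\Lambda)^2$ is a positive integer. Lemmas 1(a) and 2(c) thus give $\operatorname{vol}K_0\ge\operatorname{vol}E_C\ge1$. Finally, all $S_j$ and $D_j$ lie within distance $2^b\sqrt d$ of the origin, and $L+2^{b+1}\sqrt d\le2^B$. ∎

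**Privacy of HQP** The candidate set in step 1 depends on the data. The dimension bonus makes its unstable members negligible. The remaining steps are handled by Lemma 1.

**Theorem 1.** *Algorithm 2 is $(5\epsilon,O(\delta))$-DP on all scores, quasi-convex or not.*

*Proof.* Fix adjacent scores $f$ and $f'$.

*Step 1.* Call $H$ *fragile* if $w_f(H)>0$ but $H$ is not maximal for $f$ at level $\tau_f(H)+2$.

Suppose that $H$ has positive weight and is not fragile. Then it is maximal for $f'$ at level $\tau_{f'}(H)\le\tau_f(H)+1$, because any larger subspace that is wide there would be wide for $f$ at level $\tau_f(H)+2$. Consequently,
$$w_{f'}(H)\ge e^{-\epsilon}w_f(H). \tag{5}$$

Charge each fragile $H$ to a subspace $H'\supsetneq H$ that is maximal for $f$ at level $\tau_f(H)+2$. Since $H$ is maximal at level $\tau_f(H)$, we have $\tau_f(H')-\tau_f(H)\in\{1,2\}$. Also $H'$ is maximal at level $\tau_f(H')$, so $w_f(H')>0$.

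At any fixed level $t$, Lemma 3 and the definition of $\theta$ give
$$\sum_{H\subsetneq H',\ H\text{ maximal at level }t}\theta^{\dim H}\le\delta^{1-\dim H'}(W+1)^{\dim H'}=\delta\,\theta^{\dim H'} .$$
Apply this at the levels $\tau_f(H')-1$ and $\tau_f(H')-2$. The weight charged to $H'$ is at most $2e^{2\epsilon}\delta\,w_f(H')\le15\delta\,w_f(H')$. The fragile subspaces therefore have total weight at most $15\delta Z_f$.

Exchanging $f$ and $f'$ in this bound and in (5) gives $Z_f\ge e^{-\epsilon}(1-15\delta)Z_{f'}$. For every event $O$, it follows that
$$\Pr\nolimits_f[H\in O]\le15\delta+\frac{e^{2\epsilon}}{1-15\delta}\Pr\nolimits_{f'}[H\in O].$$
Multiplying by $1-15\delta$ and rearranging shows that step 1 is $(2\epsilon,30\delta)$-DP.

*Steps 2–6.* Fix $H$ of positive dimension with $\tau_f(H)<\infty$. Use primes for the objects built from $f'$. Since $\tau_f(H)\le\tau_{f'}(H)+1$, we have $S_j\subseteq S'_{j+1}$, and symmetrically. By Lemma 2(a), the chains $K$ and $K'$ are adjacent. Conditioning on $U$ gives $X\approx_{\epsilon,\delta}X'$.

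Next fix $v\in\eta D_1$. The total variation distance between $U$ and $U+v$ is at most $\|v\|_1/(2L)\le\delta$. Replacing $U$ by $U+v$ and then using Lemma 2(b), we obtain
$$X+v=\mathcal A(K+U)-(U-v)\ \approx_{0,\delta}\ \mathcal A(K+v+U)-U\ \approx_{\epsilon,\delta}\ \mathcal A(K+U)-U=X .$$
All these chains are admissible by Lemma 4.

Finally, $E_C\subseteq\eta D_0\subseteq\eta D_1$ and $E_{C'}\subseteq\eta D_0'\subseteq\eta D_1$. By Lemma 1(b), steps 2–6 are $(3\epsilon,O(\delta))$-DP for each fixed $H$. Composition with step 1 completes the proof. ∎

**Utility of HQP** The benchmark is the best grid point, and the bound has no rounding term.

**Theorem 2.** *For every score $f$, with probability at least $1-5\delta$, Algorithm 2 returns a point of $\mathcal Q\cap P_{\min f+\Gamma}(f)$, where*
$$\Gamma=4T+O\Big(\frac d\epsilon\log\frac{dT}{\epsilon\delta}\Big).$$
*If $f$ is quasi-convex, that point has error at most $\Gamma$.*

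*Proof.* By Lemma 3 with $H'=\mathbb R^d$, the subspaces with $\tau_f(H)=t$ have total weight at most $\theta^de^{-\epsilon t}$. Together with (4), this gives
$$\Pr[\tau_f(H)\ge t^*+s]\le\frac{\theta^de^{-\epsilon s}}{1-e^{-\epsilon}}\le\delta\qquad\text{for }s=\frac1\epsilon\Big(d\ln\theta+\ln\frac2{\epsilon\delta}\Big).$$

If $H$ is a point, its score is at most $\tau_f(H)$. Otherwise, $X\in K_T$ except with probability $\delta$. By Lemma 1(a), the projection returns a lattice point of $X+E_C$ except with probability $3\delta$. By Lemma 2(c), this point lies in
$$K_T+\eta D_1\subseteq S_{2T+1}\subseteq P_{\tau_f(H)+4T+2}(f).$$
Every integer point of this polytope belongs to $\mathcal Q$. We may therefore take $\Gamma=4T+3+s$, and $\ln\theta=O(\log(dT/\delta))$. ∎

**HQP vs Other Quantized Algorithms** No general-purpose on-grid algorithm can avoid either term of Theorem 2, up to logarithmic factors. Part (b) is a selection lower bound of the kind studied in [19]. We include a short proof for our setting.

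**Theorem 3.** *Suppose that an $(\epsilon,\delta)$-DP algorithm for quasi-convex scores on $\mathcal Q$ has error at most $T$ with probability at least $1-\delta$ on every input.*

*(a) If $T$ is a positive integer, there is a $(B,T,\epsilon,3\delta)$-solver for every $0\le B\le b-\log_2(5d^3/\delta)$.*

*(b) If $d\ge10$ and $\delta\le\epsilon/32$, then $T\ge d/(80\epsilon)$.*

*Proof.* (a) We draw a data-independent affine lattice that is likely to meet $K_0$. For $m=1$, take $\mathbb Z$. For $m\ge2$, take $\xi+\Lambda$, where $\Lambda$ is a Haar-random lattice of determinant $\delta$ and $\xi$ is uniform modulo $\Lambda$.

Siegel's theorem [20] states that $\mathbb E\sum_{v\in\Lambda\setminus\{0\}}h(v)=\delta^{-1}\int h$ for integrable $h$. Let $Y=|K_0\cap(\xi+\Lambda)|$. Averaging over $\xi$ gives $\mathbb EY=\operatorname{vol}(K_0)/\delta$. Applying Siegel's theorem to $h(v)=\operatorname{vol}(K_0\cap(K_0-v))$ gives $\mathbb E[Y(Y-1)]=(\mathbb EY)^2$. Thus $\operatorname{Var}Y=\mathbb EY$, and Chebyshev's inequality yields $\Pr[Y=0]\le\delta$.

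By Siegel's theorem again, $\Lambda$ has a nonzero vector shorter than $\delta/2$ with probability at most $\delta^{m-1}\le\delta$. In that case we return the origin.

Otherwise we use the transference bound $\lambda_1(\Lambda)\lambda_m(\Lambda^*)\le m$ for successive minima [21]. Every lattice has a basis of vectors of length at most $m\lambda_m$, so $\Lambda^*$ has a basis of vectors of length at most $2m^2/\delta$. In the corresponding integer coordinates, each coordinate takes at most $5d^32^B/\delta\le2^b$ values on $(\xi+\Lambda)\cap[-2^B,2^B]^m$. Hence these points lie in $\psi(\mathcal Q)$ for a data-independent affine map $\psi:\mathbb R^d\to\mathbb R^m$. The same is clear for $m=1$.

Define $f(z)=\min\{t:\psi(z)\in K_t\}$, with value $T+1$ if there is no such $t$. This score is quasi-convex, and adjacent chains give adjacent scores. Run the given algorithm on $f$ and apply $\psi$ to its output. If $\min f=0$ and the algorithm succeeds, the result lies in $K_T$.

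(b) Let $n=\lfloor d/10\rfloor$ and $k=\lfloor1/\epsilon\rfloor$. For $1\le i\le n$ and $z\in\{0,1\}^d$, draw independent bits $\zeta_{i,z}$ that vanish with probability $1/32$. Put $\zeta_{i,z}=1$ at all other grid points, and let $f(z)=k\sum_i\zeta_{i,z}$.

Any score that is at most $kn$ on $\{0,1\}^d$ and equals $kn$ elsewhere is quasi-convex. By linear interpolation, resampling row $i$ changes $f$ through at most $k$ adjacent steps among such scores. The output on the resampled score is independent of the original row. For the output $\hat z$ on $f$, group privacy therefore gives
$$\Pr[\zeta_{i,\hat z}=0]\le e\,(1/32+k\delta)<1/4 .$$

By Markov's inequality, $f(\hat z)>kn/2$ with probability at least $1/2$. On the other hand, $\min f=0$ except with probability at most $\exp(-2^{d-5n})\le e^{-32}$. Hence $T\ge kn/2\ge d/(80\epsilon)$. ∎

## 4 Applications

**Real-Valued Solvers** To obtain explicit bounds, we supply HQP with two solvers. The first is the coordinatewise method of [5, 6]. The second applies the exponential mechanism on shrinking balls. Both are supporting tools, included to make the on-grid bound self-contained.

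**Lemma 5.** *For every $B\ge1$, there is a $(B,T,\epsilon,\delta)$-solver with $T=\tilde O(d^{3/2}/\epsilon)\cdot2^{O(\log^*B)}$.*

*Proof.* We use the following result of [3], also stated in [6]. On an ordered domain of size $N$, there is an $(\epsilon_0,\delta_0)$-DP algorithm that reads its input only through a quality function $q$ of sensitivity one. If $q$ is quasi-concave with maximum at least an integer $J=2^{O(\log^*N)}\epsilon_0^{-1}\log(1/\delta_0)$, it returns a point of quality at least $J/2$ with probability at least $1-\delta_0$.

By John's theorem, an admissible $K_0$ contains an ellipsoid of volume at least $m^{-m}$ whose semiaxes are at most $2^B\sqrt m$. It therefore contains an axis-parallel cube of side $\gamma$, for a public $\gamma=2^{-O(d(B+\log d))}$. Use the domain $\gamma\mathbb Z\cap[-2^B,2^B]$, take $T=dJ$, and define
$$K_t^{(i)}=\{x:\ x+\{0\}^i\times[-\gamma/2,\gamma/2]^{m-i}\subseteq K_t\}.$$

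We choose coordinates $x_1,x_2,\dots$ so that $K^{(i)}_{iJ}$ contains a point beginning with $x_1,\dots,x_i$. This holds for $i=0$.

At the next step, let $q(y)$ count the levels $t\in\{iJ+1,\dots,(i+1)J\}$ for which $K_t^{(i+1)}$ contains a point beginning with $x_1,\dots,x_i,y$. This function is quasi-concave and has sensitivity one. Rounding coordinate $i+1$ of the current witness to $\gamma\mathbb Z$ shows that $\max q=J$. Any $y$ of positive quality preserves the invariant. After $m$ steps we have a point of $K_T$.

Take $\delta_0=\delta/(2d)$ and $\epsilon_0=c\epsilon/\sqrt{d\log(1/\delta)}$ for a small absolute constant $c$. Advanced composition and a union bound finish the proof. ∎

**Lemma 6.** *For every $B\ge1$, there is a $(B,T',\epsilon,\delta)$-solver with*
$$T'\le\epsilon^{-1}(d+B)\sqrt B\cdot\operatorname{polylog}\big(dB/(\epsilon\delta)\big).$$

*Proof.* Take $T'=2T+1$, with $T$ fixed below. Let $S$ be the input chain and $K$ its erosion. Let $E$ be a John ellipsoid of $\eta D_0$, with semiaxes $\sigma_1,\dots,\sigma_m$. By Lemma 2(c), it suffices to find a point of $K_T+E$.

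Put $\rho=2^B\sqrt d$ and $N=\lceil\log_2(2\sqrt d\rho/\eta)\rceil\ge3$. Since $\sigma_i\le\rho$ and $\operatorname{vol}E\ge(\eta/\sqrt m)^m$,
$$\sum_i\log_2(\rho/\sigma_i)\le mN,\qquad\text{with all terms nonnegative.} \tag{6}$$

*Algorithm.* Let $\mathbb B$ be the unit ball. Maintain a ball $\Omega=c+R\mathbb B$, initially $\rho\mathbb B$. Run phases $p=0,\dots,h-1$, where $h=\lceil\log_2(d+1)\rceil$. In phase $p$, set $\lambda=4^{-2^p}$, double $R$, and perform $N$ rounds of the following steps.

1. Put $r=\lambda R/N$. Let $V_t=(K_t\cap\Omega)+r\mathbb B$ for $t\le T$, and let $V_{T+1}=\Omega+r\mathbb B$.
2. Sample $x\in V_{T+1}$ with density proportional to $e^{-\epsilon_0t(x)}$, where $t(x)=\min\{t:x\in V_t\}$.
3. Replace $c$ by $(1-\lambda)x+\lambda c$, and replace $R$ by $\lambda R+r$.

Return the final center.

*Privacy.* By Lemma 2(a), the function $t(x)$ has sensitivity one, so each round is $(2\epsilon_0,0)$-DP. Advanced composition permits $\epsilon_0=\Theta(\epsilon/\sqrt{hN\log(1/\delta)})$.

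*One round.* In the analysis we track a level $t$ with $K_t\cap\Omega\ne\emptyset$, starting from $t=0$. Define
$$\Delta(t)=\ln\frac{\operatorname{vol}V_{T+1}}{\operatorname{vol}V_t}\ge0,\qquad \Psi=\epsilon_0t+\Delta(t).$$
For $s>t$,
$$\Pr[t(x)=s]\le\exp\big(\Delta(t)-\Delta(s)-\epsilon_0(s-t)\big).$$
Let $\ell=\ln(hN(T+1)/\delta)$. Except with probability $\delta/(hN)$, replacing $t$ by $\max\{t,t(x)\}$ increases $\Psi$ by at most $\ell$.

Provided the new level is at most $T$, some $y\in K_t\cap\Omega$ lies within distance $r$ of $x$. The set $(1-\lambda)y+\lambda(K_t\cap\Omega)$ lies in $K_t$ by convexity, and it also lies in the new ball.

Within a phase, each round multiplies both $R$ and $r$ by $\lambda(1+1/N)$. So the new $V_t$ contains a translate of $\lambda V_t$, while $V_{T+1}$ is scaled by $\lambda(1+1/N)$. Step 3 therefore increases $\Psi$ by at most $m/N$.

*Starting a phase.* Phase $p$ multiplies the radius by at most $2e\lambda^N\le2^{-2^pN}$. Thus, after the doubling in phase $p$,
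$$R/2\le\rho\,2^{-(2^p-1)N}.$$
By (6), at most $2m/2^p$ semiaxes are smaller than $R/2$.

Choose $y\in K_t$ in the ball before doubling. If $t<T$, Lemma 2(b) gives $y+(E\cap\frac R2\mathbb B)\subseteq K_{t+1}\cap\Omega$. Hence $V_{t+1}$ contains an ellipsoid with semiaxes $\min\{\sigma_i,R/2\}+r$, and
$$\Delta(t+1)\le m\ln2+\frac{2m}{2^p}\ln\Big(1+\frac N\lambda\Big)=O(m\log N).$$
We increase the tracked level by one. This raises $\Psi$ by at most $O(m\log N)$.

*Conclusion.* With probability at least $1-\delta$, the total of all these increases is $O(h(d\log N+N\ell))$. Choose $T$ so that this is at most $\epsilon_0(T-1)$. Since $N$ and $\ell$ depend only logarithmically on $T$, a value of the stated order suffices. By induction, the tracked level then stays at most $T-1$, as the preceding steps require.

The final radius is at most $\rho2^{-mN}$, which is at most $\min_i\sigma_i$ by (6). The final center therefore lies in $K_T+E$. ∎

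**Impact of Quantization Bit** We can now bound the on-grid error at every bit width.

**Theorem 4.** *For all $d,b\ge1$, there is an $(\epsilon,\delta)$-DP algorithm that, for every score $f$, returns a point of $\mathcal Q\cap P_{\min f+\Gamma}(f)$ with probability at least $1-\delta$, where*
$$\Gamma=\begin{cases}\tilde O(d\sqrt b/\epsilon)&\text{if }b\le d,\\[2pt]\tilde O(d^{3/2}/\epsilon)\cdot2^{O(\log^*b)}&\text{for every }b.\end{cases}$$
*For quasi-convex $f$, that point has error at most $\Gamma$.*

*Proof.* Apply Theorems 1 and 2 with the solver of Lemma 6 or Lemma 5, after dividing $\epsilon$ and $\delta$ by suitable constants. Use $B=b+O(\log(d/\delta))$. ∎

This improves on the exponential mechanism's $O(db/\epsilon)$ once $b$ exceeds a polylogarithmic threshold. It gives no improvement at constant bit width. It is also not needed for averages of $n$ Lipschitz losses scaled to have range one, where the exponential mechanism on a net in $\mathcal Q$ already has total error $O(d\log n/\epsilon)$ with constant probability. The gain is for objectives without a Lipschitz bound.

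**Classifiers and Integer Programs** Suppose that each record specifies a convex constraint on the weights. A labeled example $(x,y)$, for instance, specifies $y\langle w,x\rangle>0$.

**Corollary 1.** *There is an $(\epsilon,\delta)$-DP algorithm with the following guarantee. If some point of $\mathcal Q$ satisfies every constraint, then with probability at least $1-\delta$ the algorithm returns a point of $\mathcal Q$ that violates at most $\tilde O(d^{5/2}/\epsilon)\cdot2^{O(\log^*b)}$ constraints.*

*Proof.* We follow the convexification argument of [6]. Let $f$ count violated constraints, and apply Theorem 4. By Carathéodory's theorem, the output is a convex combination of $d+1$ points of score at most $\Gamma$. Any constraint that it violates is violated by one of these points. ∎

This has the same form as the bound of [6] for unrestricted weights. Here the returned classifier has $b$-bit weights, and no margin or precision assumption is made on the examples. The bound improves on $O(db/\epsilon)$ when $b$ exceeds roughly $d^{3/2}$.

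For Tukey depth, the extra factor $d+1$ does not arise. Negative depth is already quasi-convex with sensitivity one, so Theorem 4 finds a grid point whose depth is within $\Gamma$ of the deepest grid point.

**Other Number Formats** Many formats are unions of uniform grids.

**Corollary 2.** *Suppose that the weight set is a public union of $k$ affine images of $\mathcal Q$, and that the score is quasi-convex on each. Then the privacy and error bounds of Theorems 1, 2 and 4 hold with an additional error of $\epsilon^{-1}\ln k$.*

*Proof.* In step 1 of Algorithm 2, sample a piece and a subspace jointly, using the weights computed within each piece. Inequality (5) and the bound on fragile weight hold piece by piece, so the privacy proof is unchanged. In the proof of Theorem 2, the factor $\theta^d$ becomes $k\theta^d$. ∎

For floating-point weights with $a$ exponent bits and $b$ mantissa bits, fixing all signs and exponents gives $k\le2^{d(a+1)}$ pieces. The mantissa therefore has the same sublinear cost as fixed-point precision.

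## 5 Conclusion

Under approximate differential privacy, general-purpose quasi-convex optimization on a uniform grid has essentially the same optimal error as real-valued optimization, plus the $d/\epsilon$ cost of selection. Randomized projection makes the reduction possible, because it lets the rounding follow the private geometry of the objective without releasing that geometry.

Two restrictions remain. First, HQP is not computationally efficient. The underlying problem contains integer programming, so a natural goal is an implementation with few calls to a non-private solver. Second, HQP needs a solver that is private for all adjacent admissible chains. It does not directly apply to methods whose privacy relies on splitting the records, such as [7]. Extending the reduction to such methods could improve Corollary 1.
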